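# WORST-CASE PUNCTURING OF LARGE KERNEL MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines how many entries of the kernel $K=\frac1pX^{\mathsf T}X$, with $X=Z+\sqrt n\mu v^{\mathsf T}\in\mathbb R^{p\times n}$, may be deleted when the mask is chosen *after* seeing the data. As $p/n\to c$, the number of deletions needed to hide $v$ from every estimator is of order $n^{3/2}$ if $c>1$ and $n^2$ if $c<1$. For $p=n$ it is $n^{8/5}$, up to a logarithmic factor. We obtain the whole crossover, whose critical window is $|p-n|\asymp n^{4/5}$. Below these scales, the dominant eigenvector of the intact kernel can be recovered whatever the mask, and in polynomial time if $p\ge n-n^{4/5}$. For $n^{4/5}\ll n-p\ll n$ the transition is sharp: the performance falls from its unpunctured value to zero at $(n-p)^2/2$ deletions.

***Index Terms***— Random matrix theory; punctured kernels; entries missing not at random; spectral clustering; PCA.

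## 1. INTRODUCTION

Zarrouk, Couillet, Chatelain and Le Bihan [1] showed that spectral clustering and principal component analysis survive the removal of most entries of a kernel matrix. If a Bernoulli mask $B$ keeps any fixed proportion $\varepsilon$ of the entries, the dominant eigenvector of $K\odot B$ is informative once $\|\mu\|^2$ exceeds a finite threshold. The analysis has since been extended to punctured data [2] and to banded masks [3]. In all these works, $B$ is independent of $X$. In [4] the mask depends on the data, but through a fixed and known thresholding rule.

Similarities may however be missing because of their values or of the classes of the samples, through a mechanism unknown to the user. How much puncturing can a kernel sustain when nothing is assumed about the mask?

Adversarial deletions have been studied for the coordinates of independent observations [5, 6]. In particular, [5] relates them to Hamming couplings and shows that linear redundancy weakens the adversary. For spiked matrices, [7] treats corruptions confined to a small principal minor, and semidefinite programs analysed by Grothendieck's inequality [8] tolerate errors of small cut norm. The latter technique reaches $o(n^{3/2})$ deletions (Section 5.2), as it would for independent entries. The entries of $K$ are dependent, however. For $p<n$ they obey exact algebraic relations, the subject of rigidity theory [9, 10], where degree conditions for rigidity are known [11, 12]. For $p\ge n$ they obey none. To our knowledge, the effect of this dependence on the tolerance to deletions has not been studied. Specifically, the article:

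- identifies, for all $p\asymp n$ and up to a factor $(\log n)^{3/5}$, the number of deletions at which inference breaks down, including the exponent $8/5$ at $p=n$;
- establishes a sharp phase transition at $(n-p)^2/2$ deletions when $n^{4/5}\ll n-p\ll n$;
- gives a polynomial-time estimator that attains the exponent $8/5$, whereas the dominant eigenvector of $K\odot B$ is defeated by any number $m\gg n$ of deletions.

Section 2 sets up the model and Section 3 states the results. Section 4 applies them, Section 5 proves them, and Section 6 lists what remains open.

## 2. MODEL AND PROBLEM SETTING

As in [1], let
$$X=Z+\sqrt n\,\mu v^{\mathsf T},\qquad W=X^{\mathsf T}X,\qquad K=W/p,$$
where $Z\in\mathbb R^{p\times n}$ has i.i.d. $\mathcal N(0,1)$ entries, $\|v\|=1$ and $p/n\to c\in(0,\infty)$. The norm $\|\mu\|$ is fixed (its convergence suffices). We assume that $v$ is delocalized, in the sense that $n\sum_iv_i^4=O(1)$.

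Let $\lambda_1\ge\lambda_2$ be the largest eigenvalues of $K$ and $u$ its dominant unit eigenvector. When $\|\mu\|^2>\sqrt c$, it is known [13] that
$$\lim\lambda_1>\lim\lambda_2=(1+c^{-1/2})^2,\qquad |u^{\mathsf T}v|^2\to\zeta\equiv\frac{\|\mu\|^4-c}{\|\mu\|^2(1+\|\mu\|^2)}.\tag{1}$$

Fix $b\in\{0,1\}$. Let $\mathcal B_m$ be the set of symmetric $B\in\{0,1\}^{n\times n}$ with all $B_{ii}=b$ and at most $m$ zeros above the diagonal. We call these zeros *holes*. An *estimator* is a measurable map from $(B,K\odot B)$ to a unit vector $\hat v_B$. Its worst-case alignment is
$$\hat\zeta_m=\min_{B\in\mathcal B_m}|\hat v_B^{\mathsf T}v|^2 .$$
The minimum is taken for each realization, so the mask may depend on both $X$ and $v$. A budget $m=m_n$ is called:

- **harmless** if some estimator, depending only on $n,p,m$, satisfies $\min_{B\in\mathcal B_m}|\hat v_B^{\mathsf T}u|\to1$ in probability whenever $\|\mu\|^2>\sqrt c$. Then $\hat\zeta_m\to\zeta$, as if nothing had been deleted.
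- **fatal** if, for all $\mu$ and $v$, once the entries of $v$ are given i.i.d. uniform signs, every estimator satisfies $\mathbb E\hat\zeta_m\to0$. Here the estimator may even know $\mu$ and the $|v_i|$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The off-diagonal cut norm is
$$\|A\|_\square=\max_{\alpha,\beta\in[-1,1]^n}\sum_{i\ne j}\alpha_i\beta_jA_{ij}.$$
The constant $C$ may change from line to line and does not depend on $n$.

## 3. MAIN RESULTS

### 3.1. The breakdown scale

**Theorem 3.1 (Breakdown scale).** *Let*
$$m_\star=\begin{cases}n^2/\sqrt{p-n}, & p-n\ge n^{4/5},\\ n^{8/5}, & |p-n|\le n^{4/5},\\ (n-p)^2, & n-p\ge n^{4/5}.\end{cases}$$

*(i) If $m/m_\star\to\infty$, then $m$ is fatal.*

*(ii) If $m=o\big(m_\star/(\log n)^{3/5}\big)$, then $m$ is harmless. If $c>1$, or if $n-p\ge n^{4/5}$, the condition $m=o(m_\star)$ suffices.*

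*When $p\ge n-n^{4/5}$, the estimator in (ii) runs in polynomial time.*

**Remark 1** (On the exponent $8/5$). Here is the intuition behind (i). If $p=n+k$, an entry of $W$ fluctuates on the scale $\sqrt p$, but only on the scale $\sqrt k$ once the other entries are known. The signal shifts each entry by $O(1)$, so it can be hidden by altering a proportion $1/\sqrt k$ of them. When $p=n$, the adversary can first create this slack by deleting a $k\times k$ block. The total cost $k^2+n^2/\sqrt k$ is smallest for $k\asymp n^{4/5}$. Part (ii) shows that no strategy does substantially better.

### 3.2. Phase transition for $p<n$

**Theorem 3.2 (Phase transition).** *Let $\ell=n-p\ge n^{4/5}$ and fix $\delta\in(0,1)$.*

*(i) Let $m\le(1-\delta)\ell^2/2$ and $n$ be large. With probability one, for every $B\in\mathcal B_m$, the observation determines all off-diagonal entries of $K_{JJ}$, for a set $J=J(B)$ with*
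$$|J^c|\le\frac{4m}{\ell-\sqrt{2(m+n)}}.\tag{2}$$
*If moreover $m=o(n\ell)$, then $m$ is harmless.*

*(ii) If $\ell/n^{4/5}\to\infty$ and $m\ge(1+\delta)\ell^2/2$, then $m$ is fatal.*

For $\ell=o(n)$, the condition $m=o(n\ell)$ in (i) is automatic. For $n^{4/5}\ll\ell\ll n$, budgets therefore pass from harmless to fatal at $\ell^2/2$. In terms of the density $\varepsilon$ of [1], the two theorems give the following.

**Corollary 3.2.1 (Fixed density).** *Let $m=(1-\varepsilon)n^2/2$ with $\varepsilon\in(0,1)$. This budget is fatal if $c\ge1$, or if $c<1$ and $\varepsilon<c(2-c)$. If $c<1$ and $\varepsilon>c(2-c)$, the off-diagonal kernel is exactly determined after discarding a proportion at most*
$$\frac{2(1-\varepsilon)}{1-c-\sqrt{1-\varepsilon}}+o(1)$$
*of the samples.*

### 3.3. A polynomial-time estimator

Suppose that $k=p-n$ is large and positive. Near $p=n$, this is arranged by discarding $o(n)$ samples. For $\mu=0$, the matrix $W$ has the log-concave density
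$$q(W)\propto(\det W)^{(k-1)/2}e^{-\operatorname{tr}W/2}\,1_{W\succ0}.$$
The estimator has two parameters, $d$ and $\tau$, and three steps.

1. **Complete.** Let $\hat W$ maximize $\log q$, up to an additive error $1$, among the matrices $0\prec\hat W\preceq n^2I$ that agree with the observed entries of $W$. For $b=1$ this is the maximum-determinant completion [14].
2. **Correct.** Let $J$ be the set of rows with at most $d$ holes, and $H$ the symmetric indicator matrix of the holes in $J\times J$. Compute the approximation $M$ of $H$ from $O(k)$ of its rows given by Lemma 5.6. Set $\tilde W=\hat W-M\odot\hat W$.
3. **Extract.** Return the dominant eigenvector of a solution of
$$\max\Big\{\sum_{i\ne j}\tilde W_{ij}Y_{ij}\ :\ Y\succeq0\text{ supported on }J\times J,\ \operatorname{tr}Y\le1,\ Y_{ii}\le\tau/n\Big\}.\tag{3}$$

The error of the first step is measured by the seminorm
$$\|\Delta\|_{(k)}=\inf\big\{k^{-1/2}\|L\|_*+\|E\|_F\ :\ \Delta=\beta I+L+E,\ \beta\in\mathbb R\big\}.$$

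**Theorem 3.3 (Uniform repair).** *There is a constant $C_1$, depending only on $c$, with the following property. Let $m\ge n$, $d\ge m/n$ and $k=p-n\ge C_1\sqrt{m\log n}$. With probability tending to one, for all $B\in\mathcal B_m$ simultaneously,*
$$\|\hat W-W\|_{(k)}\le C\sqrt{mk\log n},\tag{4}$$
$$\|(\tilde W-W)_{JJ}\|_\square\le C\big(n\sqrt m+\sqrt{mndk\log n}\big).\tag{5}$$

**Remark 2** (On the correction step). By (4), the root mean square error per hole is $O(\sqrt{k\log n})$, except for a component $L$ controlled only in nuclear norm. This component could correlate with the large eigenvalues of the mask. Step 2 removes these eigenvalues. It adds little noise because $M$ has a much shorter description than $H$, which limits how much it can depend on the data.

## 4. APPLICATIONS

### 4.1. Kernel spectral clustering

Let $\sqrt n\,v\in\{\pm1\}^n$ be the class labels, estimated by the signs of $\hat v_B$. By rotational invariance, the component of $u$ orthogonal to $v$ has a uniform direction. For a harmless budget, the misclassification rate (up to a global sign) therefore tends to
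$$\mathbb P\Big(\mathcal N(0,1)>\sqrt{\zeta/(1-\zeta)}\Big),$$
uniformly over the masks. For a fatal budget and uniform labels, the worst-case rate of every classifier tends to $1/2$, however large $\|\mu\|$ is.

The dominant eigenvector $\hat v$ of $K\odot B$ fails much earlier, as soon as $m/n\to\infty$. Fix a set $A$ of indices with $\sqrt n\ll|A|\le\min(\sqrt m,n^{2/3})$ and delete the negative entries of $K_{AA}$. The variables $\sqrt pK_{ij}$, $i\neq j$, are asymptotically standard normal, have bounded variance, and are independent for disjoint pairs. By Chebyshev's inequality, the remaining entries of this block have a sum of order $|A|^2/\sqrt p$. The largest eigenvalue $\hat\lambda$ of $K\odot B$ thus diverges. The rows outside $A$ of the eigenvalue equation give $\|\hat v_{A^c}\|=O_P(1/\hat\lambda)$. Since $\|v_A\|\to0$, we get $\hat v^{\mathsf T}v\to0$.

### 4.2. Principal component analysis

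Following [1], take $\mu\sim\mathcal N(0,\sigma^2I_p/n)$ and $v$ uniform on the sphere. Then $K$ is the sample covariance of $p$ observations of $\mathcal N(0,I_n+\sigma^2vv^{\mathsf T})$. Our results apply after conditioning on $\mu$ and the $|v_i|$.

With $n/2$ observations, a detectable principal component survives the loss of any $o(n^2)$ covariances. With $2n$ observations, any budget $m\gg n^{3/2}$ can erase it. The better-sampled covariance matrix is the more fragile one, because its entries are less redundant.

## 5. PROOFS OF THE MAIN RESULTS

Rotating $\mu$ onto a coordinate axis gives
$$W=W_0+rr^{\mathsf T},\qquad r\sim\mathcal N(\sqrt n\|\mu\|v,I_n),\tag{6}$$
where $W_0$ is a standard Wishart matrix with $p-1$ degrees of freedom, independent of $r$. Let $\mathbb P_0$ be the law of $X$ for $\mu=0$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies
$$\mathbb P(\mathcal E)\le e^{n\|\mu\|^2/2}\,\mathbb P_0(\mathcal E)^{1/2}.\tag{7}$$
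By passing to subsequences, we may treat the three ranges of $p$ separately.

### 5.1. Fatal budgets

We couple kernels carrying unrelated signals so that they differ in few entries, and then delete those entries. This is the coupling principle used in [5].

**Proposition 5.1.** *Let $1\le s\le n$, $t=n-s$ and $\kappa=p-1-s\ge10$. If*
$$m\ge \frac{t^2}2+\omega_n\frac{n^2\sqrt{\kappa+t}}{\kappa}\qquad\text{with }\omega_n\to\infty,$$
*then $m$ is fatal.*

*Proof. Step 1: a smooth marginal.* Let $T$ consist of all entries of $W_0$ except the off-diagonal ones of its last $t\times t$ block. Write $A$ for the leading $s\times s$ block and $R=A^{-1}$. For $j>s$, let $w_j\in\mathbb R^s$ be the top of column $j$, and put $y_j=Rw_j$ and $\xi_j=T_{jj}-w_j^{\mathsf T}Rw_j$.

Given $A$, the variables $y_j\sim\mathcal N(0,R)$ and $\xi_j\sim\chi^2_\kappa$ are all independent. Hence $T$ has density
$$f\propto(\det A)^{(\kappa-1-t)/2}\,e^{-\sum_iT_{ii}/2}\prod_{j>s}\xi_j^{\kappa/2-1}$$
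on the convex set $\{A\succ0,\ \xi_j>0\text{ for all }j\}$. For $i<i'\le s<j$,
$$\partial_{ii'}\log f=(\kappa-1)R_{ii'}+\sum_{j>s}\Big(\frac{\kappa-2}{\xi_j}y_{ji}y_{ji'}-R_{ii'}\Big),\qquad \partial_{ij}\log f=-\frac{\kappa-2}{\xi_j}y_{ji}.$$
Given $A$, the summands are independent and centered, with variance at most $CR_{ii}R_{i'i'}$. The inverse Wishart moments are
$$\mathbb ER_{ii}^2=\frac1{(\kappa-1)(\kappa-3)},\qquad \mathbb ER_{ii'}^2=\frac1{\kappa(\kappa-1)(\kappa-3)}.$$
Every off-diagonal coordinate $e$ therefore satisfies $\mathbb E(\partial_e\log f)^2\le C(\kappa+t)/\kappa^2$.

On almost every line in direction $e$, the function $f$ tends to zero at both ends of its support. This is clear if $t=0$. If $t\ge1$, some $\xi_j$ reaches zero before $A$ becomes singular, since $w_n$ is almost never orthogonal to the limiting kernel of $A$. So $f$ is absolutely continuous on these lines, and
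$$\|f(\cdot-xe)-f\|_{L^1}\le|x|\,\|\partial_ef\|_{L^1}\le C|x|\sqrt{\kappa+t}/\kappa .\tag{8}$$

*Step 2: one entry at a time.* The two densities in (8) have the same marginal on the coordinates other than $e$. A maximal coupling of their conditional laws thus transforms one into the other while changing only coordinate $e$. It does so with probability at most the right-hand side of (8).

Let $D$ be any off-diagonal shift. Treating the coordinates successively, we transform $T$ into a variable with the law of $T+D$. The expected number of changed entries is at most
$$C\frac{\sqrt{\kappa+t}}\kappa\sum_{i<j}|D_{ij}|.$$

*Step 3: a common mask.* Fix $N$. Draw $T$, $r$ and uniform sign vectors $\sigma^1,\dots,\sigma^N$ independently, and put $v^a=\sigma^a\odot v$ and $r^a=\sigma^a\odot r$. For each $a$, apply Step 2 to the same $T$, with $D_{ij}=r_i^ar_j^a$. Then add $r_i^2$ to the $i$-th diagonal entry, an amount that does not depend on $a$.

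By (6), the result has the law of the corresponding entries of $W$ under the signal $v^a$. Complete it to a matrix $W^a$ by sampling from the conditional law of the remaining entries.

Let the holes of $B$ be the off-diagonal entries of the last block, together with every entry changed in Step 2 for some $a$. Since $\mathbb E(\sum_i|r_i|)^2\le(1+\|\mu\|^2)n^2$, Markov's inequality gives $B\in\mathcal B_m$ with probability $1-o(1)$. All the $W^a\odot B$ coincide, so an estimator returns the same vector for each $a$. Therefore
$$\mathbb E\hat\zeta_m\le\frac1N\mathbb E\Big\|\sum_av^av^{a\mathsf T}\Big\|_F+o(1)\le\Big(\frac1N+\sum_iv_i^4\Big)^{1/2}+o(1).$$
Let $n\to\infty$, then $N\to\infty$. ∎

*Proof of Theorems 3.1(i) and 3.2(ii).* If $p-n\ge n^{4/5}$, take $s=n$. If $|p-n|\le n^{4/5}$, take $\kappa=\lceil n^{4/5}\rceil$, so that $t=O(n^{4/5})$.

If $\ell=n-p\ge n^{4/5}$, take $\kappa=\lceil\gamma\ell\rceil$ for a small fixed $\gamma>0$. Then $t=(1+\gamma+o(1))\ell$ and $n^2\sqrt{\kappa+t}/\kappa=O(n^2/\sqrt\ell)$. The last quantity is $O(\ell^2)$, and it is $o(\ell^2)$ when $\ell\gg n^{4/5}$. For Theorem 3.2(ii), choose $(1+\gamma)^2<1+\delta$. ∎

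### 5.2. Two tools, and the case $c>1$

**Lemma 5.2.** *Suppose that a set $J$ and a matrix $\tilde W$, computed from the observation, satisfy*
$$\max_B|J^c|=o(n),\qquad\max_B\|(\tilde W-W)_{JJ}\|_\square=O_P(\eta_nn^2),$$
*for a known sequence $\eta_n\to0$. Then program (3), with $\tau=\eta_n^{-1/2}$, shows that $m$ is harmless.*

*Proof.* All estimates below are uniform in $B$. As in [8], Grothendieck's inequality gives, for every feasible $Y$,
$$\Big|\sum_{i\ne j}(\tilde W-W)_{ij}Y_{ij}\Big|\le\frac{2\tau}n\|(\tilde W-W)_{JJ}\|_\square=o_P(n).$$
Since $\max_i|K_{ii}-1|\to0$, the objective divided by $p$ equals $\langle K-I,Y\rangle+o_P(1)$.

The component of $u$ orthogonal to $v$ has a uniform direction, so $n\|u\|_4^4=O_P(1)$. Obtain $u'$ from $u$ by zeroing the entries outside $J$ and those with $u_i^2>\tau/n$. Then $u'u'^{\mathsf T}$ is feasible, and
$$\|u-u'\|^2\le|J^c|^{1/2}\|u\|_4^2+n\|u\|_4^4/\tau=o_P(1).$$
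As $\lambda_2>1$ with probability tending to one, a maximizer $\hat Y$ satisfies
$$\lambda_1-1-o_P(1)\le\langle K-I,\hat Y\rangle\le\lambda_2-1+(\lambda_1-\lambda_2)\,u^{\mathsf T}\hat Yu .$$
By (1), $u^{\mathsf T}\hat Yu\to1$. Hence $\|\hat Y-uu^{\mathsf T}\|_F\to0$, and the dominant eigenvector of $\hat Y$ is $\pm u+o_P(1)$. ∎

Let $\mathcal G=\{\|X\|\le C_0\sqrt n\}$, with $C_0$ large enough that $\mathbb P(\mathcal G)$ and $\mathbb P_0(\mathcal G)$ tend to one.

**Lemma 5.3.** *Let $\mathcal F$ be a finite deterministic family of arrays $g=(g_{ij})_{i\ne j}$ of odd Lipschitz functions. Suppose that $\sum_{i\ne j}g_{ij}'(W_{ij})^2\le\Lambda^2$ almost everywhere on $\mathcal G$, for each $g\in\mathcal F$. Then, with probability tending to one,*
$$\max_{g\in\mathcal F}\big\|[g_{ij}(W_{ij})]\big\|_\square\le C\Lambda\sqrt{n(n+\log|\mathcal F|)}.$$

*Proof.* Fix $g$ and $\alpha,\beta\in\{\pm1\}^n$, and let $\phi(X)=\sum_{i\ne j}\alpha_i\beta_jg_{ij}(W_{ij})$. Its gradient is $X(N+N^{\mathsf T})$, where $N_{ij}=\alpha_i\beta_jg'_{ij}(W_{ij})$ and $N_{ii}=0$. So $\phi$ is $2C_0\sqrt n\Lambda$-Lipschitz on the convex set $\mathcal G$.

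Under $\mathbb P_0(\cdot\mid\mathcal G)$, the function $\phi$ has mean zero, since this law is invariant under sign changes of the columns. A standard Gaussian conditioned on a convex set satisfies $\Pr(\phi-\mathbb E\phi>x)\le\exp(-x^2/2\|\phi\|_{\rm Lip}^2)$, by strong log-concavity [16]. For $C$ large, a union bound over the $4^n|\mathcal F|$ choices shows that the claim fails on $\mathcal G$ with $\mathbb P_0$-probability at most $e^{-(\|\mu\|^2+1)n}$. Conclude with (7). ∎

*Proof of Theorem 3.1(ii) for $c>1$.* Let $m=o(n^{3/2})$ and $\eta_n=(m/n^{3/2})^{1/2}$. Define $\tilde W$ by clipping the observed entries of $W$ at $\pm\sqrt n/\eta_n$ and putting zeros in the holes.

On $\mathcal G$ we have $\|W\|_F^2\le Cn^3$, so at most $C\eta_n^2n^2$ entries exceed the clipping level. Apply Lemma 5.3 with $g_{ij}(x)=x-\operatorname{clip}(x)$ and $\Lambda=C\eta_nn$. Clipping then changes $W$ by at most $C\eta_nn^2$ in cut norm. The holes contribute at most $2m\sqrt n/\eta_n=2\eta_nn^2$. Lemma 5.2 applies with $J^c=\emptyset$. ∎

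### 5.3. Exact completion for $p<n$

Let $d_i$ be the number of holes in row $i$.

**Lemma 5.4.** *For almost every $X$, the following holds for all $B\in\mathcal B_m$. If $X'\in\mathbb R^{p\times n}$ and $W'=X'^{\mathsf T}X'$ satisfies $W'\odot B=W\odot B$, then $W'_{ij}=W_{ij}$ whenever $i\neq j$ and*
$$d_i+d_j\le\ell-\sqrt{2(m+n)}.$$

*Proof.* A *stress on* a set $V$ of indices is a symmetric matrix $\Omega$, supported on the observed positions of $V\times V$, with $X\Omega=0$. Two facts hold for $X$ outside a proper algebraic set. Since there are finitely many masks, they hold for all masks at once.

(a) The existence of a nonzero stress on $V$ depends only on the isomorphism class of the observed graph on $V$, and is preserved when edges are added. Indeed, stresses solve a linear system, and this system has its generic rank.

(b) Every stress satisfies $X'\Omega=0$. This is Connelly's argument [10]. Let $\Phi(X)=X^{\mathsf T}X\odot B$. For generic $X$, the point $\Phi(X)$ is smooth in the Zariski closure of the image of $\Phi$, and $d\Phi_X$ maps onto the tangent space there. As $\Phi(X')=\Phi(X)$, the image of $d\Phi_{X'}$ lies in that of $d\Phi_X$. Finally, $\Omega$ is orthogonal to the image of $d\Phi_X$ exactly when $X\Omega=0$, and likewise for $X'$.

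Let $\{i,j\}$ be a hole satisfying the hypothesis. Let $V$ be the set of indices $l\notin\{i,j\}$ with $B_{il}=B_{jl}=1$. Then
$$|V|-p\ge\ell-d_i-d_j\ge\sqrt{2(m+n)}.$$
The symmetric matrices supported on $V\times V$ with $X\Omega=0$ form a space of dimension at least $\binom{|V|-p+1}2>m+n$. At most $m+n$ positions on or above the diagonal are unobserved, so $V$ carries a nonzero stress.

Take a minimal $V_0\subset V$ carrying a nonzero stress, and replace one of its elements by $j$. The observed graph on the new set contains a copy of that on $V_0$, because $j$ is joined to all of $V$ and the diagonal of $B$ is constant. By (a), the new set carries a nonzero stress. By minimality, row $j$ of this stress is nonzero.

Some column $\omega$ of this stress thus has $\omega_j\ne0$ and support in $V\cup\{j\}$. By (b), $X\omega=X'\omega=0$, so $\sum_l(W-W')_{il}\,\omega_l=0$. All terms with $l\ne j$ vanish, which gives $W_{ij}=W'_{ij}$. ∎

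*Proof of Theorem 3.2(i).* Take $J=\{i:2d_i\le\ell-\sqrt{2(m+n)}\}$. Since $\sum_id_i\le2m$, the bound (2) holds. Its right-hand side is $O(m/\ell)$. If $m=o(n\ell)$, apply Lemma 5.2 with $\tilde W$ any positive semidefinite completion of rank at most $p$, chosen measurably. ∎

As $\ell\le n$, this also proves Theorem 3.1(ii) for $n-p\ge n^{4/5}$.

### 5.4. Maximum likelihood completion

We now take $k=p-n$ as in Theorem 3.3, so that $k\to\infty$ and $k\le Cn$. The key estimate concerns the Hellinger affinity between the Wishart law and its translates,
$$\mathcal A(\Delta)=\int\sqrt{q(W)\,q(W+\Delta)}\,dW .$$

**Lemma 5.5.** *For every symmetric $\Delta$,*
$$\mathcal A(\Delta)\le Ce^{-k^2/C}+\exp\big(-\|\Delta\|_{(k)}^2/(Ck)\big).$$

*Proof.* Put $h=\lfloor\min(k,n)/10\rfloor$, so that $h\asymp k$. Call an event *rare* if its probability is at most $Ce^{-k^2/C}$.

*Step 1: flattening.* The function $\mathcal A$ is even and invariant under orthogonal conjugation. It is log-concave, as a marginal of a log-concave function [17]. Hence $\mathcal A(\Delta)\le\mathcal A(\Delta')$ for every average $\Delta'$ of conjugates of $\pm\Delta$.

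Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $\Delta$, and set $\nu_j=(x_j-x_{n+1-j})/2$ for $j\le n/2$. Averaging $\Delta$ with a conjugate of $-\Delta$ gives the spectrum $\pm\nu_j$, with an extra zero if $n$ is odd. Averaging further, we replace $\nu_1,\dots,\nu_{4h}$ by their mean $\bar\nu$. The resulting matrix $\Delta'$ satisfies
$$F^2\equiv\|\Delta'\|_F^2=8h\bar\nu^2+2\sum_{j>4h}\nu_j^2,\qquad\|\Delta'\|^2\le\frac{F^2}{8h}.$$

If $\beta$ is a median of the $x_j$, then $|x_j-\beta|+|x_{n+1-j}-\beta|=2\nu_j$. Put the $4h$ largest and the $4h$ smallest eigenvalues of $\Delta-\beta I$ in $L$, and the others in $E$. This gives $\|\Delta\|_{(k)}\le3F$.

*Step 2: the midpoint.* Let $W\sim q$ and $\Theta=W^{-1/2}\Delta'W^{-1/2}$. Centering the integral at the midpoint gives
$$\mathcal A(\Delta')=\mathbb E\Big[\det(I-\Theta^2/4)^{(k-1)/4}\,1_{\|\Theta\|<2}\Big]\le\mathbb E\,e^{-(k-1)\|\Theta\|_F^2/16}.$$
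It remains to prove that $\|\Theta\|_F\ge F/(Ck)$ outside a rare event.

*Step 3: the smallest eigenvalues.* Szarek [18] proved the following: for $j\le p/2$, the $j$-th smallest singular value of a $p\times p$ standard Gaussian matrix is at most $Cj/\sqrt p$, except with probability $Ce^{-j^2/C}$. Take $j=k+5h$ and use interlacing. Outside a rare event, the $5h$ smallest eigenvalues of $W$ are then at most $Ck^2/n$. If $k+5h>p/2$, then $k\ge p/3$, and the same bound follows instead from $\operatorname{tr}W\le2np$, whose failure is rare.

The span of the corresponding eigenvectors is uniformly distributed. We may thus realize it as the column span of a standard Gaussian matrix $G\in\mathbb R^{n\times5h}$. Outside a rare event $\|G\|_F^2\le10hn$, so that $\|W^{1/2}G\|_F^2\le Ck^2h$.

Let $\psi(N)$ be the geometric mean of the $h$ largest singular values of a matrix $N$. Since $\psi(N)^h$ is the operator norm of the $h$-th exterior power of $N$, the function $\psi$ is submultiplicative. Also $\psi(N)\le\|N\|_F/\sqrt h$. The identity $G^{\mathsf T}\Delta'G=(W^{1/2}G)^{\mathsf T}\Theta(W^{1/2}G)$ then yields
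$$\psi(G^{\mathsf T}\Delta'G)\le Ck^2\|\Theta\|_F/\sqrt h .\tag{9}$$

*Step 4: a lower bound for the left-hand side.* Split $G=[G_1,G_2]$, where $G_1=[g_1,\dots,g_{2h}]$. Let $\rho_j$ be the distance from $\Delta'g_j$ to the span of the $\Delta'g_i$ with $i<j$. Given these earlier vectors,
$$\mathbb E\rho_j^2\ge F^2-2h\|\Delta'\|^2\ge3F^2/4,$$
and $\rho_j$ is an $F/\sqrt{8h}$-Lipschitz function of $g_j$. Thus $\rho_j\ge F/2$, except with conditional probability $e^{-h/C}$.

By Gram–Schmidt orthogonalization, column $j$ of $G_2^{\mathsf T}\Delta'G_1$ lies at distance $\rho_j\chi_j$ from the span of the earlier columns. Here the $\chi_j$ are independent chi variables with $3h-j+1>h$ degrees of freedom, independent of $G_1$.

Call $j$ *good* if $\rho_j\ge F/2$ and $\chi_j\ge\sqrt h/2$. There are fewer than $h$ good indices with probability at most $2^{2h}(2e^{-h/C})^h$, so this event is rare. Any $h$ good columns span a volume of at least $(F\sqrt h/4)^h$. Hence
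$$\psi(G^{\mathsf T}\Delta'G)\ge\psi(G_2^{\mathsf T}\Delta'G_1)\ge F\sqrt h/4 .$$
Together with (9), this gives $\|\Theta\|_F\ge F/(Ck)$. ∎

*Proof of (4).* We use the classical net argument for maximum likelihood. By (6), $\mathbb E\operatorname{tr}W^{-1}\le n/(k-2)$. So $n^{-1}I\preceq W\preceq n^2I$ with probability tending to one.

On this event, $W$ is feasible in the completion step for every mask. By concavity, $\bar W=(W+\hat W)/2$ satisfies $\log q(\bar W)\ge\log q(W)-1/2$. Moreover $\bar W\succeq I/(2n)$.

Round the entries of $\bar W-W$ to the grid $n^{-6}\mathbb Z$, and call the result $\Delta$. The rounding error has Frobenius norm at most $n^{-5}$. Within that distance of $\bar W$, we have $\|\nabla\log q\|_F\le Cn^{5/2}$. For large $n$ it follows that
$$q(W+\Delta)\ge q(W)/e.\tag{10}$$
The matrix $\Delta$ has at most $m+n\le2m$ nonzero entries on or above the diagonal, each bounded by $n^2$. Whatever the mask, it lies in a deterministic set of size at most $n^{21m}$.

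For a fixed $\Delta$, Markov's inequality bounds the $\mathbb P_0$-probability of (10) by $\sqrt e\,\mathcal A(\Delta)$. If $C_1$ is large and $\|\Delta\|_{(k)}\ge C_1\sqrt{mk\log n}$, Lemma 5.5 bounds this by $n^{-22m}$. A union bound and (7) show that some such $\Delta$ satisfies (10) with probability at most $e^{n\|\mu\|^2/2}n^{-m/2}\to0$. Since $\|\hat W-W-2\Delta\|_F\le2n^{-5}$, this proves (4). ∎

### 5.5. The correction step

The next lemma is a CUR approximation in the spirit of [15], with control of its description length.

**Lemma 5.6.** *Let $H$ be a symmetric $0/1$ matrix with zero diagonal, at most $2m$ ones, and at most $d$ ones per row, where $d\ge1$. One can compute in polynomial time a matrix $M$ with zero diagonal such that*
$$\|H-M\|\le C\sqrt{m/k},\qquad\|M\|_F\le C\sqrt m .$$
*As $H$ varies, $M$ takes at most $\exp(Ckd\log n)$ values.*

*Proof.* We use the following result of [19]. If $N$ has $n$ rows, $\|N\|=O(1)$ and $\|N\|_F^2=O(k)$, a deterministic polynomial-time algorithm finds a diagonal $D\succeq0$, with $O(k)$ nonzero entries, such that $\|N^{\mathsf T}(D-I)N\|\le1/2$.

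Let $\theta_0=\sqrt{2m/k}$. Suppose that $V$ has $O(k)$ orthonormal columns and that $E=(I-VV^{\mathsf T})H$ satisfies $\|E\|\le\theta$, with $\theta\ge\theta_0$. Apply the quoted result to $N=[V,\ E/\theta,\ n^{-1/2}I]$. Then round the entries of $D$ up to integers, which increases $D$ by at most $I$. We obtain
$$V^{\mathsf T}DV\succeq\tfrac12I,\qquad E^{\mathsf T}DE\preceq\tfrac52\theta^2I,\qquad D_{ii}\le n/2+2 .$$
The matrix $\Pi=V(V^{\mathsf T}DV)^{-1}V^{\mathsf T}D$ has rank $O(k)$ and satisfies $\Pi V=V$ and $\|\Pi E\|\le\sqrt5\,\theta$. Since $\Pi H=VV^{\mathsf T}H+\Pi E$, we get
$$\|H-\Pi H\|\le4\theta,\qquad\|\Pi H\|_F\le\sqrt{2m}+C\sqrt k\,\theta .$$

Run this construction twice. In the first round, let $V$ hold the $\min(k,n)$ leading singular vectors of $H$, and take $\theta=\theta_0$. The rows of $\Pi H$ lie in the span of the rows of $H$ selected by $D$. Let $V'$ be an orthonormal basis of that span. Since $H$ is symmetric, $\|(I-V'V'^{\mathsf T})H\|\le4\theta_0$.

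In the second round, use $V'$ and $\theta=4\theta_0$ to obtain $\Pi'$. Let $M$ be $\Pi'H$ with its diagonal set to zero. This last operation at most doubles the operator norm of the error.

The matrix $M$ is determined by the indices, contents and integer weights of the $O(k)$ rows selected in the two rounds. This gives the count. ∎

*Proof of (5).* Let $\Delta=\hat W-W$. Off the diagonal of $J\times J$ we have $\Delta=H\odot\Delta$, and hence
$$\tilde W-W=(H-M)\odot\Delta-M\odot W .$$

For $\alpha,\beta\in[-1,1]^n$ supported on $J$, let $N=\operatorname{diag}(\alpha)(H-M)\operatorname{diag}(\beta)$. This matrix has zero diagonal, $\|N\|\le C\sqrt{m/k}$ and $\|N\|_F\le C\sqrt m$. By (4), the first term contributes
$$|\langle N,\Delta\rangle|\le C\sqrt m\,\|\Delta\|_{(k)}\le Cm\sqrt{k\log n}\le C\sqrt{mndk\log n}.$$

For the second term, apply Lemma 5.3 to $g_{ij}(x)=M_{ij}x$, with $M$ ranging over all possible outputs of Lemma 5.6 and $\Lambda=C\sqrt m$. This gives $\|M\odot W\|_\square\le C\sqrt{mn(n+kd\log n)}$. ∎

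*End of the proof of Theorem 3.1(ii).* Let $p\ge n-n^{4/5}$ and $m=o(m_\star/(\log n)^{3/5})$. We may assume that $m\ge n$. Put
$$k=\max\big(p-n,\lceil C_1\sqrt{m\log n}\rceil\big),\qquad\eta=m\sqrt{k\log n}/n^2 .$$
Then $\eta\to0$. If $k=p-n$, this follows from $m_\star\le n^2/\sqrt{p-n}$. Otherwise $\eta\le Cm^{5/4}(\log n)^{3/4}/n^2$, and it follows from $m_\star\le n^{8/5}$.

Keep only the first $p-k=n-o(n)$ samples. Theorem 3.3 applies to them, since its proof only requires $\mathbb EX$ to have rank at most one and norm $O(\sqrt n)$. Take $d=m/(\eta n)$. At most $2\eta n$ further rows are discarded, and (5) gives
$$\|(\tilde W-W)_{JJ}\|_\square\le C\big(\sqrt m/n+\sqrt\eta\big)n^2 .$$
Lemma 5.2 concludes. The estimator consists of two convex programs, each needed only to constant additive accuracy, and the construction of Lemma 5.6. It therefore runs in polynomial time. ∎

## 6. CONCLUSION AND DISCUSSION

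Under Bernoulli puncturing, the signal-to-noise ratio decides how much of the kernel may be dropped. Under worst-case puncturing, the scale is set by $p-n$ and is the same for all detectable signals of fixed strength. The dependence between kernel entries protects the signal even at $p=n$, where no entry is determined by the others.

Three points are not settled here. First, a factor of at most $(\log n)^{3/5}$ separates the two bounds when $c=1$ and $p\ge n-n^{4/5}$. Second, the estimator for $n-p>n^{4/5}$ solves a rank-constrained completion problem, and we have not shown that it can be made efficient. Third, for fixed $c<1$, every density $\varepsilon<c(2-c)$ is fatal, but we do not know whether every larger density permits recovery of a sufficiently strong signal.
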